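\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Run}{\mathcal{R}}

\title{Predictive Complexity and One-Step Loss on Stationary Ergodic
  Processes:\\ A Law of the Triple Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Along a stationary ergodic process, predictive complexity grows at the
generalized entropy rate. We ask how much it can grow in one step, that
is, how much the optimal semicomputable predictor can lose on a single
outcome. The general bound at time $n$ is $O(\ln n)$. We show that on a
biased coin the sharp bound has order $\ln\ln\ln n$. For every smooth
mixable game and every bias in $(0,1)$, the upper limit of the one-step
loss divided by $\ln\ln\ln n$ is almost surely at most an explicit
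constant of the game. Equality holds for a comeager set of biases.

In the log-loss game the predictor is Solomonoff's, and we obtain three
exact laws. The largest possible almost sure growth of the one-step
loss is $\ln n$ for stationary ergodic processes, $\ln\ln n$ for those
whose conditional probabilities stay away from $0$ and $1$, and
$\ln\ln\ln n$ for Markov chains with positive transition
probabilities. Each law has leading constant $1$ and holds for every
choice of the universal semimeasure.
\end{abstract}

\section{Introduction}

We study the online prediction of binary sequences under a general
loss function, as in \cite{Vovk98}, \cite{VW98}, \cite{KVV04}. A
predictor sees the past outcomes, announces a probability for the next
one, and pays a loss. See \cite{CBL06} for a survey. When the game is
mixable, some semicomputable method of prediction has the least
cumulative loss up to an additive constant. Its loss $\K(x)$ on a
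string $x$ is the \emph{predictive complexity} of $x$. In the log-loss
game, $e^{-\K}$ is the universal semimeasure of Solomonoff and Levin.

Ghosh and Nandakumar \cite{GN12} showed that, in a strongly regular
mixable game, $\K(\omega_0\dots\omega_{n-1})/n$ tends almost surely to
the generalized entropy rate of a stationary ergodic source. The source
need not be computable. Their theorem concerns the averages of the
\emph{one-step losses}
$$\eta_n=\K(\omega_0\dots\omega_n)-\K(\omega_0\dots\omega_{n-1}).$$
For the size of an individual term they rely on the bound
$\eta_n=O(\ln n)$ from \cite{KVV04}. It is natural to ask how large the
terms really are. If the conditional probabilities of the source stay
away from $0$ and $1$, a predictor who knows the source loses a bounded
amount at each step. Any growth of $\eta_n$ is then a cost of being
universal.

For computable sources the answer follows from Solomonoff's convergence
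theorem \cite{Sol78} and its analogue for other games: the universal
predictor eventually behaves like the one who knows the source. For
parametric sources with a noncomputable parameter, Hutter \cite{Hut07}
gives an $O(\ln n)$ bound on the expected cumulative regret, which does
not improve the bound for a single step. Other work treats individual
sequences. Convergence can fail on Martin-L\"of random sequences
\cite{HM07}, \cite{LH15}. Lattimore, Hutter and Gavane \cite{LHG11}
construct a sequence with unbounded one-step log-loss, and study the
prediction of selected bits; see also \cite{BK26}. We know of no
earlier bound below $O(\ln n)$ that is valid for every coin.

We give sharp answers in terms of a constant $c_*$, the coefficient of
the logarithmic singularity of the loss function. It equals $1$ for the
log-loss game. The paper has three parts.

\begin{enumerate}
\item We prove upper bounds. Up to a factor $1+o(1)$, the one-step loss
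  is at most $c_*\ln n$ on every sequence, and almost surely at most
  $c_*\ln\ln\ln n$ on every coin. In the log-loss game the triple
  logarithm extends to positive Markov chains, and $\ln\ln n$ is a
  bound for every source whose conditional probabilities stay away
  from $0$ and $1$. This is Section 4, with tools from Section 3.

\item We show that the triple logarithm is attained, with the constant
  $c_*$, by a comeager set of coins.\footnote{The proof uses an
  enumeration game on a tree. This technique, and the idea of keeping
  weight in reserve as a threat, come from work such as \cite{Gacs83}
  and especially Andreev and Kumok \cite{AK14}. We need a different
  game, on a tree of polynomial depth. Baire category was used in
  Bayesian statistics by Freedman \cite{Fre65}.} This is Section 5.

\item We show that the bounds $\ln\ln n$ and $c_*\ln n$ are attained by
  stationary ergodic processes. This is Section 6.
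\end{enumerate}

\section{Preliminaries}

Let $\Sigma=\{0,1\}$, and let $\Lambda$ be the empty string. We write
$\omega^n$ for $\omega_0\dots\omega_{n-1}$ and $\preceq$ for the prefix
order. For a probability measure $P$ on $\Sigma^\infty$, $P(x)$ is the
probability of the cylinder of $x$. We call $P$
\emph{$\alpha$-non-null} if $\alpha\le P(1\mid x)\le1-\alpha$ for all
$x$, and \emph{non-null} if this holds for some $\alpha>0$. The
\emph{coin} $\B_\theta$ is the i.i.d.\ measure that gives probability
$\theta$ to the bit $1$.

\begin{definition}
A \emph{smooth game} is given by a computable Lipschitz function
$c:[0,1]\to[0,1]$ that is positive on $(0,1)$. A prediction is a number
$p\in[0,1]$, and its losses are
$$\lambda(0,p)=\int_0^p\frac{c(t)}{1-t}\,dt,\qquad
  \lambda(1,p)=\int_p^1\frac{c(t)}{t}\,dt .$$
We put $c_*=\max(c(0),c(1))$. When a closed interval $J$ has been
specified, $c_-$ and $c_+$ are the minimum and maximum of $c$ on $J$.
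\end{definition}

This is the usual integral form of a proper loss. Mixability amounts to
the boundedness of $c$ \cite{HKW98}, and $c\le1$ only fixes the unit of
loss. The log-loss game has $c=1$, and the square-loss game has
$c(t)=2t(1-t)$. All games below are smooth. Since $c$ is Lipschitz,
\begin{equation}\label{eq:ends}
\lambda(0,p)=c(1)\ln\frac1{1-p}+O(1),\qquad
\lambda(1,p)=c(0)\ln\frac1p+O(1),
\end{equation}
and the functions $e^{-\lambda(b,\cdot)}$ are computable on $[0,1]$.
Exchanging the two bits exchanges $c(0)$ and $c(1)$.

A \emph{strategy} is any function $\sigma:\Sigma^*\to[0,1]$, computable
or not, and
$\Loss(x,\sigma)=\sum_{i<|x|}\lambda(x_i,\sigma(x^i))$. We identify a
measure $P$ with the strategy $x\mapsto P(1\mid x)$.

\begin{definition}
A \emph{superloss process} is an upper semicomputable function
$S:\Sigma^*\to[0,\infty]$ with $S(\Lambda)=0$ such that for every $x$
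some $p$ satisfies $S(xb)\ge S(x)+\lambda(b,p)$ for both bits $b$.
\end{definition}

Smooth games are mixable (Lemma \ref{lem:aa}). By \cite{VW98} there is
therefore a superloss process $\K$ with $\K\le S+O(1)$ for every
superloss process $S$. Fix any such $\K$, and any strategy $\wp$ with
$$\lambda(b,\wp(x))\le\K(xb)-\K(x)\qquad\text{for all }x,b.$$
In the log-loss game, $M=e^{-\K}$ is an arbitrary universal lower
semicomputable semimeasure, and one choice of $\wp$ is Solomonoff's
normalized predictor $M(x1)/(M(x0)+M(x1))$. Put
$$\eta_n=\K(\omega^{n+1})-\K(\omega^n),\qquad
  \ell_n=\lambda(\omega_n,\wp(\omega^n)).$$
Then $0\le\ell_n\le\eta_n$. We prove upper bounds for $\eta_n$ and
lower bounds for $\ell_n$, so each law holds for both.

\section{Loss Functions}

We collect four tools. The first two are forms of the standard
mixability calculation \cite{Vovk98}, \cite{HKW98}, which we need on
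subintervals.

\begin{lemma}\label{lem:exp}
Let $a$ be a continuous function from an interval $J\subseteq(0,1)$ to
$[0,1]$. Let $p,q\in J$, and let $p$ lie weakly between
$\theta\in[0,1]$ and $q$. Put
$$d_0=-\int_p^q\frac{a(t)}{1-t}\,dt,\qquad d_1=\int_p^q\frac{a(t)}t\,dt.$$
Then $(1-\theta)e^{d_0}+\theta e^{d_1}\le1$.
\end{lemma}
\begin{proof}
By symmetry let $\theta\le p\le q$. Since $d_0\le0\le d_1$, it suffices
to treat $\theta=p$. The left side is $1$ at $q=p$, and its derivative
in $q$ is
$$a(q)\Big(\frac pq\,e^{d_1}-\frac{1-p}{1-q}\,e^{d_0}\Big).$$
This is at most $0$, because $a\le1$ gives $e^{d_1}\le q/p$ and
$e^{d_0}\ge(1-q)/(1-p)$. \qed
\end{proof}

For $a=c$ we have $d_b=\lambda(b,p)-\lambda(b,q)$, and the inequality
extends by continuity to $q\in\{0,1\}$.

\begin{lemma}[Aggregation]\label{lem:aa}
Let $J\subseteq[0,1]$ be a closed interval, and let $c\le C$ on $J$. Let
$w_i\ge0$ be countably many weights with sum at most $1$.
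\begin{enumerate}
\item For any $q_i\in J$ there is $p\in J$ with
  $e^{-\lambda(b,p)/C}\ge\sum_iw_ie^{-\lambda(b,q_i)/C}$ for both $b$.
\item For any strategies $\sigma_i$ with values in $J$, there is a
  strategy $\sigma$ with values in $J$ such that
  $e^{-\Loss(x,\sigma)/C}\ge\sum_iw_ie^{-\Loss(x,\sigma_i)/C}$ for all
  $x$.
\end{enumerate}
We may always take $C=1$.
\end{lemma}
\begin{proof}
Let $J\subset(0,1)$, and put
$\rho_b(p)=\sum_iw_ie^{(\lambda(b,p)-\lambda(b,q_i))/C}$. Lemma
\ref{lem:exp} with $a=c/C$ gives $(1-p)\rho_0+p\rho_1\le1$. We have
$\rho_0\le\rho_1$ at the left end of $J$, and the reverse at the right
end. At some $p$, therefore, $\rho_0=\rho_1\le1$. Intervals containing
$0$ or $1$ follow by compactness. For part 2, apply part 1 at each $x$
with weights proportional to $w_ie^{-\Loss(x,\sigma_i)/C}$. \qed
\end{proof}

The next lemma is a backward induction. It shows that, to bound $\K$,
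only the bound must be effective. The strategy that achieves it need
not be.

\begin{lemma}\label{lem:env}
Let $F_1,F_2,\dots:\Sigma^*\to[0,\infty]$ be uniformly upper
semicomputable. Suppose that for each $i$ some strategy has loss at
most $F_i$ on every string. Then $\K(x)\le F_i(x)+2\ln i+O(1)$,
uniformly in $i$ and $x$.
\end{lemma}
\begin{proof}
The function $F=\inf_i(F_i+\ln(i(i+1)))$ is upper semicomputable. By
Lemma \ref{lem:aa}, some strategy $\sigma$ has loss at most $F$. For
$u_0,u_1\ge0$, let $\Phi(u_0,u_1)$ be the least $s\ge0$ for which some
$p$ satisfies $u_b\le se^{-\lambda(b,p)}$ for both $b$. The function
$\Phi$ is monotone. It is lower semicomputable, since $\Phi(u_0,u_1)>s$
is equivalent to $\min_p\max_b(u_b-se^{-\lambda(b,p)})>0$. Define
$$V_0=e^{-F},\qquad
V_{t+1}(x)=\max\big(e^{-F(x)},\ \Phi(V_t(x0),V_t(x1))\big).$$
These functions increase with $t$, and by induction
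$V_t\le e^{-\Loss(\cdot,\sigma)}\le1$. Their limit $V$ is lower
semicomputable and satisfies $V(x)\ge\Phi(V(x0),V(x1))$. After raising
$V(\Lambda)$ to $1$, the function $-\ln V$ is a superloss process that
is at most $F$. \qed
\end{proof}

Our last tool is a Kraft inequality for the advantage of $\K$ over a
family of sources. Fix a closed interval $J\subset(0,1)$ with
$c_+\le2c_-$, and a rational $\delta\in(0,1)$. For a measure $P$ with
conditional probabilities in $J$ and a finite set $Y$ of strings, put
$$r_P(x)=\Loss(x,P)-\K(x),$$
$$q(P,Y)=\sup\big\{s:\ P(\omega\text{ has a prefix }x\in Y\text{ with }
r_P(x)>s)>\delta\big\},$$
where $\sup\emptyset=-\infty$. The definition gives
\begin{equation}\label{eq:quant}
P\big(\omega\text{ has a prefix }x\in Y\text{ with }r_P(x)>q(P,Y)\big)
\le\delta .
\end{equation}
For measures with given rational conditional probabilities, $q(P,Y)$ is
uniformly lower semicomputable, because $r_P$ is.

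\begin{lemma}\label{lem:kraft}
Let $(P_i,Y_i)$ be finitely many such pairs. Suppose that every
infinite sequence has a prefix in at most $\beta$ of the sets $Y_i$.
Then
$$\sum_ie^{q(P_i,Y_i)/c_-}\le\beta\,(4/\delta)^{2+1/c_-}.$$
\end{lemma}
\begin{proof}
Let $Q(1\mid x)$ be the point of $J$ nearest to $\wp(x)$. This defines
a measure $Q$. Fix $P=P_i$, and consider
$$Z(x)=e^{\Loss(x,Q)-\Loss(x,\wp)},\qquad
Z'(x)=e^{(\Loss(x,P)-\Loss(x,Q))/c_-}\,\frac{P(x)}{Q(x)} .$$
Both are $P$-supermartingales that start at $1$. For $Z$, apply Lemma
\ref{lem:exp} with $a=c$, $\theta=P(1\mid x)$, $p=Q(1\mid x)$ and
$q=\wp(x)$. For $Z'$, apply it with $a=c/c_--1$, $\theta=p=P(1\mid x)$
and $q=Q(1\mid x)$.

By Ville's inequality, both stay below $4/\delta$ outside an event of
probability at most $\delta/2$. Since $\Loss(x,\wp)\le\K(x)$, we have
$r_P\le\ln Z+c_-\ln(Z'Q/P)$. Hence, for $s<q(P,Y_i)$, the probability
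that $\omega$ has a prefix $x\in Y_i$ with
$$Q(x)\ge e^{s/c_-}(\delta/4)^{1+1/c_-}P(x)$$
is at least $\delta/2$. Summing over the minimal such $x$, we find that
the sequences with a prefix in $Y_i$ have $Q$-measure at least
$e^{s/c_-}(\delta/4)^{2+1/c_-}$. Now sum over $i$. \qed
\end{proof}

\section{Upper Bounds on the One-Step Loss}

Call a strategy \emph{$\alpha$-cautious} if its values lie in
$[\alpha,1-\alpha]$. We first show that the one-step loss is
logarithmic in the lead of $\K$ over a cautious strategy. We then
construct cautious strategies that stay very close to $\K$.

\begin{lemma}\label{lem:cautious}
Let $0<\alpha<1/2$. Let $G$ be upper semicomputable, and suppose that
some $\alpha$-cautious strategy has loss at most $G$ on every string.
Put $\Delta(x)=\max(3,G(x)-\K(x))$. Then
$$\K(xb)-\K(x)\le c_*\ln\Delta(x)+2\ln\ln\Delta(x)+O(1).$$
\end{lemma}
\begin{proof}
Let $\sigma$ be the cautious strategy. Choose $\kappa\in(0,1/2)$ such
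that $\lambda(b,p)\ge2\kappa$ for both $b$ and all
$p\in[\alpha,1-\alpha]$. Let $i\ge1$ and $\varepsilon=2^{-i}$. By Lemma
\ref{lem:aa} and the inequality of the means, for each $x$ there is $p$
with
\begin{equation}\label{eq:mix}
\lambda(b,p)\le(1-\varepsilon)\lambda(b,\wp(x))
+\varepsilon\lambda(b,\sigma(x))\qquad(b=0,1).
\end{equation}
The right side is at least $2\kappa\varepsilon$. If
$p<\kappa\varepsilon$, raise $p$ to $\kappa\varepsilon$. This lowers
$\lambda(1,p)$, and $\lambda(0,\kappa\varepsilon)\le2\kappa\varepsilon$,
so (\ref{eq:mix}) still holds. Treat $p>1-\kappa\varepsilon$ in the
same way.

We obtain a $\kappa\varepsilon$-cautious strategy whose loss is at most
$(1-\varepsilon)\K+\varepsilon G$. Using (\ref{eq:ends}) for the last
step, its loss on $xb$ is at most
$$F_i(xb)=(1-2^{-i})\K(x)+2^{-i}G(x)+c_*\,i\ln2+C$$
for an integer constant $C$. The $F_i$ are uniformly upper
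semicomputable. Apply Lemma \ref{lem:env} and take
$i=\lceil\log_2\Delta(x)\rceil$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item In every smooth game, $\eta_n\le c_*\ln n+2\ln\ln n+O(1)$ for all
  $\omega$.
\item In the log-loss game, for every non-null measure $P$, almost surely
  $$\eta_n\le\ln\ln n+2\ln\ln\ln n+O(1).$$
\item Let $P$ be a stationary Markov chain of order $d\ge0$ with all
  transition probabilities positive. Suppose that $d=0$, or that the
  game is the log-loss game. Then almost surely
  $$\eta_n\le c_*\ln\ln\ln n+2\ln\ln\ln\ln n+O(1).$$
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cautious}, it suffices to find $G$ with
$\Delta(\omega^n)$ of order at most $n$, $\ln n$ and $\ln\ln n$
respectively.

(1) Let $G$ be the loss of the constant prediction $1/2$.

(2) Let $P$ be $\alpha$-non-null with $\alpha<1/2$ rational. Let $M_t$
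be computable rational approximations that increase to $M$. For each
$n\ge1$ we enumerate a function $V_n$ on $\Sigma^n$, starting from $0$.
Search for $t$ and a rational $\alpha$-non-null distribution $P'$ on
$\Sigma^n$ such that
$$P'\{x:M_t(x)>V_n(x)\}>n^{-2}.$$
When they are found, add $2^{-n}P'$ to $V_n$ and search again.

Each addition increases $\sum_x\min(V_n(x),M(x)+2^{-n})$ by more than
$2^{-n}n^{-2}$, and this sum never exceeds $2$. So there are finitely
many additions, and the final $V_n$ has total mass at most $2n^2$. The
last search fails. Since rational distributions are dense among the
$\alpha$-non-null ones,
$$P\big(M(\omega^n)>V_n(\omega^n)\big)\le n^{-2}.$$
By the Borel--Cantelli lemma, almost surely
$-\ln V_n(\omega^n)\le\K(\omega^n)$ for all large $n$.

Mixtures of $\alpha$-non-null distributions are $\alpha$-non-null. So
an $\alpha$-cautious strategy has loss at most $\ln(2n^2/V_n)$ on
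$\Sigma^n$. Aggregate these strategies with weights $1/(n(n+1))$. We
may then take $G(x)=\ln(2n^3(n+1)/V_n(x))$ for $|x|=n$, and this gives
$\Delta(\omega^n)=O(\ln n)$.

(3) Choose a rational $\alpha$ such that all transition probabilities
lie in $(\alpha,1-\alpha)$. We may make the first $d$ bits uniform,
since this does not change the null sets. Let $k$ be large. In the
log-loss game let $J=[\alpha,1-\alpha]$. Otherwise, let $J$ range over
the $k$ equal subintervals of $[\alpha,1-\alpha]$. In either case
$c_+-c_-=O(1/k)$ and $c_+\le2c_-$ on $J$.

Put $h=2^{-k}k^{-2}$. Let $\mathcal P_{k,J}$ consist of the chains of
order $d$ whose first $d$ bits are uniform and whose probabilities of a
transition to $1$ lie in $J\cap h\mathbb Z$. There are $e^{O(k)}$ of
them. For such a chain $P'$, let $Y(P')$ consist of the strings with
length in $[4^k,4^{k+1})$ whose first $4^k$ bits have all empirical
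transition frequencies defined and within $k2^{-k}$ of those of $P'$.
A sequence has a prefix in at most $(2k^3+1)^{2^d}$ of these sets.

Take $\delta=k^{-2}$ and $q(P')=q(P',Y(P'))$. By Lemma
\ref{lem:kraft}, for some integer constant $C$ the lower semicomputable
weights
$$w(P')=\tfrac12k^{-C}e^{q(P')/c_-}+\tfrac12|\mathcal P_{k,J}|^{-1}$$
have sum at most $1$ over $\mathcal P_{k,J}$. Aggregate the chains of
$\mathcal P_{k,J}$ by Lemma \ref{lem:aa}, with the constant $c_+$. Then
aggregate over $(k,J)$ with weights $1/(k^2(k+1))$. The result is an
$\alpha$-cautious strategy whose loss is at most the upper
semicomputable function
$$G(x)=\inf_{k,J,P'}\Big(\Loss(x,P')+c_+\ln\frac1{w(P')}
+\ln(k^2(k+1))\Big).$$
Since $\ln(1/w(P'))=O(k)$, replacing $c_+$ by $c_-$ changes a term by
$O(1)$. Therefore
\begin{equation}\label{eq:gap}
G(x)-\K(x)\le r_{P'}(x)-q(P')+O(\ln k).
\end{equation}

For each large $k$, choose $J$ and $P'_k\in\mathcal P_{k,J}$ with
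transition probabilities within $h$ of those of $P$. On the first
$4^{k+1}$ bits, the Kullback--Leibler divergence between $P$ and $P'_k$
is $O(4^kh^2)=O(k^{-4})$. By Pinsker's inequality, their total
variation distance is $O(k^{-2})$. So the event in (\ref{eq:quant}) for
$(P'_k,Y(P'_k))$ has $P$-probability $O(k^{-2})$, and almost surely
occurs for only finitely many $k$.

By the law of the iterated logarithm, the empirical transition
frequencies at time $4^k$ almost surely have error
$O(2^{-k}\sqrt{\ln k})$. So for large $k$ and all $n\in[4^k,4^{k+1})$
we have $\omega^n\in Y(P'_k)$, and hence
$r_{P'_k}(\omega^n)\le q(P'_k)$. Now (\ref{eq:gap}) gives
$\Delta(\omega^n)=O(\ln k)=O(\ln\ln n)$. \qed
\end{proof}

\section{A Law of the Triple Logarithm}

We now show that the bound for coins is attained. We find coins on
which $\K$ grows by only $O(\ln L)$ during a run of $L$ ones, with $L$
of order $\ln\ln n$. Somewhere in such a run the predictor is almost
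certain of a $1$, and a $0$ would cost it about $c(1)\ln L$.

The idea is to offer a bet on a run of ones at each of many precisions
of the bias. A bet on $L$ ones succeeds with probability $e^{-O(L)}$.
We therefore need $e^{O(L)}$ bets along one path of approximations,
each with about as much weight as $\K$ gives to that approximation.
Losing so much weight so often would be too expensive. The next lemma
arranges that most bets are small parts of weight which later passes
through the same node, so that they cost nothing.

For a nonnegative function $f$ on a finite tree, let $\|f\|$ be its
largest sum over an antichain. Let $\hat f(v)$ be its largest sum over
an antichain of nodes extending $v$. Then $\hat f\ge f$, and
$\hat f(v)$ is at least the sum of $\hat f$ over any antichain of nodes
extending $v$. In particular, if $\|f\|\le1$, some probability
distribution on the leaves gives mass at least $f(v)$ to the leaves
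extending $v$, for every $v$.

\begin{lemma}\label{lem:tree}
Let $R,U\ge1$ be integers, $T=2R(U+2)$ and $D=R(T+1)$. Let $\mathcal T$
be the tree of sequences over $\{0,\dots,T\}$ of length at most $D$.
Let $\mu\ge0$ be lower semicomputable on $\mathcal T$, with
$\|\mu\|\le1$. Uniformly in these data, we can enumerate a set of
\emph{marked} non-root nodes $u$, with rational weights
$g(u)\in[T^{-R},1]$, such that the following hold.
\begin{enumerate}
\item There are marked nodes $u_1\prec\dots\prec u_R$ with
  $\mu(u_i)\le12g(u_i)$.
\item The marked nodes can be divided into \emph{settled} and
  \emph{unsettled} nodes so that
  $$U\sum_{u\in A}g(u)\le1\qquad\text{and}\qquad
  \sum_{u\text{ unsettled}}2^{j(u)}g(u)\le1.$$
  Here $A$ is any antichain of settled nodes, and $j(u)$ is the number
  of unsettled proper ancestors of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $\mu$ by $\hat\mu$, which is also lower semicomputable. Put
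$a_d=T^{d-R}$. We define a procedure $\mathrm{Play}(v,d)$, which
watches the enumeration of $\mu$.

If $d=0$, it returns when it sees that $\mu(v)>4a_0$. If $d\ge1$, it
sets $z=v$ and $m=0$, and performs rounds $i=1,2,\dots$ as long as
$m\le T-U-3$. Afterwards it returns. In round $i$ it marks the child
$u=zi$ with weight $g(u)=a_{d-1}$, starts $\mathrm{Play}(u0,d-1)$, and
waits for the first of two events.
\begin{itemize}
\item The subcall returns. Then $u$ is declared settled, $z$ becomes
  $u$, and $m$ increases by $1$.
\item It sees that $\mu(u)>12a_{d-1}$. Then the subcall is aborted, $z$
  is unchanged, and $m$ increases by $3$.
\end{itemize}
Marks are never removed. We run $\mathrm{Play}(\Lambda,R)$, and call a
marked node unsettled if it is never declared settled.

Give a round cost $1$ if its node is settled, and cost $3$ otherwise.
The rounds of any call have total cost at most $T-U$, whether or not
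the call finishes. Each level of recursion adds at most $T+1$ to the
depth, so all nodes lie in $\mathcal T$.

We claim that if $\mathrm{Play}(v,d)$ returns, then
$\mu(v)\ge4(1-\frac1{2R})^da_d$. This is clear for $d=0$. For $d\ge1$,
the nodes $u0$ of the settled rounds and the nodes $u$ of the other
rounds form an antichain extending $v$. By induction, they carry
$\mu$-weight at least $4(1-\frac1{2R})^{d-1}a_{d-1}$ per unit of cost.
On return the total cost is at least $T-U-2=T(1-\frac1{2R})$. The claim
follows.

Since $4(1-\frac1{2R})^R\ge2$, the top call never returns. A call with
$d\ge1$ that neither returns nor is aborted has a round that lasts
forever. The node of that round satisfies $\mu(u)\le12g(u)$, and its
subcall again neither returns nor is aborted. This proves part 1.

For part 2, we show by induction on $d$ that both sums are at most
$a_d$ when restricted to one call and its subcalls, with ancestors
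counted inside that call. The settled nodes of the call's own rounds
form a chain, so they contribute at most $Ua_{d-1}$ to the first sum.
There are at most $T-U$ subcalls, each contributing at most $a_{d-1}$.
The total is at most $a_d$. In the second sum, a settled round
contributes at most $a_{d-1}$. The descendants of an unsettled $u$ are
marked only in its own subcall, so its round contributes at most
$a_{d-1}+2a_{d-1}$. The total is at most $(T-U)a_{d-1}\le a_d$. \qed
\end{proof}

We next attach sources to the tree. Fix rationals $\alpha\in(0,1/2)$
and $\theta_0\in(\alpha,1-\alpha)$. Let $\gamma>0$ be the minimum of
$c$ on $[\alpha,1-\alpha]$, and fix an integer
$\nu\ge\alpha^{-1/\gamma}$. Then $\nu\ge1/\alpha$ and
$\gamma\ln\nu\ge\lambda(1,\alpha)$. For a large integer $L$, put
$U=\nu^L$ and $R=2LU$, and take $T$, $D$ and $\mathcal T$ as in Lemma
\ref{lem:tree}. Thus $\ln D=O(L)$.

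A node $v=v_1\dots v_k$ receives a label $\theta_v$ by one of two rules:
$$\begin{array}{rll}
\text{(I)}\quad&\theta_v=\theta_0+\sum_{j\le k}v_js_j,\qquad&s_j=D^{-3j};\\[2pt]
\text{(II)}\quad&\theta_v=\theta_0+v_ks_k,&s_j=D^{-3}.
\end{array}$$
All labels lie in $J=[\theta_0,\theta_0+2D^{-2}]$. For large $L$, we
have $J\subset[\alpha,1-\alpha]$, and on $J$ we have
$c_+-c_-=O(D^{-2})$ and $c_+\le2c_-$.

Divide the first $N$ bits into $D$ blocks. Block $j$ consists of a
\emph{test} of $D/s_j^2$ bits, followed by $L$ further bits. Then
\begin{equation}\label{eq:N}
\ln\ln N=O(L)\text{ under rule (I)},\qquad
\ln N=O(L)\text{ under rule (II)},
\end{equation}
with constants that depend only on $\alpha$ and the game. Let $P_v$ be
the product measure with bias $\theta_{v_1\dots v_j}$ in block $j$ for
$j\le k$, and bias $\theta_0$ afterwards.

\begin{lemma}\label{lem:runs}
Under either rule, for every large $L$ there is a leaf $v$ with the
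following property. With $P_v$-probability at least $1-5/L$, the string
$\omega^N$ has a prefix $x1^L$ such that $\K(x1^L)-\K(x)\le6\ln L$.
\end{lemma}
\begin{proof}
For a node $u$ of depth $k\ge1$, let $Y_u$ consist of the strings that
end with test $k$ and in which, for each $j\le k$, the frequency of
ones in test $j$ differs from $\theta_{u_1\dots u_j}$ by less than
$s_j/2$. Labels of siblings at depth $j$ differ by at least $s_j$. So
if $u$ and $u'$ are incomparable, no sequence has prefixes in both
$Y_u$ and $Y_{u'}$. By Hoeffding's inequality,
$P_u(Y_u)\ge1-2De^{-D/2}\ge1-1/L$.

Take $\delta=1/L$, and put
$$q(u)=q(P_u,Y_u),\qquad\mu(u)=(4L)^{-2-1/c_-}e^{q(u)/c_-},\qquad
\mu(\Lambda)=0.$$
By Lemma \ref{lem:kraft}, $\|\mu\|\le1$. Apply Lemma \ref{lem:tree}.
Since $c_-\le1$, each node $u$ of the resulting chain satisfies
\begin{equation}\label{eq:chain}
q(u)\le c_-\ln g(u)+3\ln L+O(1).
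\end{equation}

(A) We first show that, for every marked $u$ and $x\in Y_u$,
\begin{equation}\label{eq:bet}
\K(x1^L)\le\Loss(x,P_u)+c_+\ln\frac1{g(u)}+2\ln L+O(1).
\end{equation}
Let $f\ge0$ be any function on $\mathcal T$ with $\|f\|\le1$. Choose a
distribution on the leaves that dominates $f$, and use it to aggregate
the measures of the leaves, with the constant $c_+$. We obtain a
strategy $\sigma_f$ with
$$\Loss(y,\sigma_f)\le\Loss(y,P_u)+c_+\ln(1/f(u))$$
for every $u$ and every $y$ that ends within the first $|u|$ blocks.

First let $f=Ug$ on the settled nodes, and $f=0$ elsewhere. A run of
$L$ ones costs $P_u$ at most $L\lambda(1,\alpha)\le c_+\ln U$. So for
settled $u$ and $x\in Y_u$,
$$\Loss(x1^L,\sigma_f)\le\Loss(x,P_u)+c_+\ln(1/g(u)).$$

Next, for $j\ge0$, let $A_j$ be the antichain of unsettled nodes with
$j(u)=j$. Let $f=2^jg$ on $A_j$, and $f=0$ elsewhere. Follow $\sigma_f$
until the past lies in some $Y_u$ with $u\in A_j$, and predict $1$ from
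then on. As $A_j$ is an antichain and $\lambda(1,1)=0$, the loss on
$x1^L$, for $u\in A_j$ and $x\in Y_u$, is at most
$$\Loss(x,P_u)+c_+\ln(1/g(u))-\gamma j\ln2 .$$

Aggregate all these strategies with the constant $1$. Give weight $1/2$
to the first, and weight $1/(2(j+1)(j+2))$ to the one for $A_j$. The
function $\ln(2(j+1)(j+2))-\gamma j\ln2$ is bounded above by some
integer $C$. So a single strategy has loss at most
$$F_L(x1^L)=\Loss(x,P_u)+c_+\ln(1/g(u))+C$$
for all marked $u$ and $x\in Y_u$. Put $F_L=\infty$ elsewhere. The
definition of $F_L$ does not mention which nodes are settled, and $F_L$
is upper semicomputable uniformly in $L$. Lemma \ref{lem:env} gives
(\ref{eq:bet}).

(B) Let $u_1\prec\dots\prec u_R$ be the chain, and let $v$ be a leaf
extending $u_R$. Let $E_i$ be the event that $\omega$ has a prefix
$x\in Y_{u_i}$ with $r_{P_{u_i}}(x)\le q(u_i)$. On this event,
(\ref{eq:chain}) and (\ref{eq:bet}) give
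$$\K(x1^L)-\K(x)\le(c_+-c_-)R\ln T+5\ln L+O(1)\le6\ln L,$$
because $R\ln T\le D$ and $L$ is large.

By (\ref{eq:quant}), $P_v(E_i)\ge1-2/L$. By Markov's inequality, at
least $R/2$ of the $E_i$ occur, except with probability $4/L$. Each
$E_i$ is decided at the end of test $|u_i|$. Given the past, the next
$L$ bits are all ones with probability at least $\alpha^L$, and these
bits precede the next test. Hence the probability that at least $R/2$
of the $E_i$ occur and none is followed by $1^L$ is at most
$(1-\alpha^L)^{R/2}\le e^{-L}$. \qed
\end{proof}

Let $\Run(L,N)$ be the event that $\omega$ has a prefix $x1^L$, of
length at most $N$, with $\K(x1^L)-\K(x)\le12\ln L$. The next lemma
turns runs for varying sources into large losses for a fixed source.

\begin{lemma}\label{lem:baire}
Let $\mathcal C$ be a set of non-null measures that is a Baire space in
the weak topology. Let $h$ be an eventually increasing unbounded
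function, and let $h(N_L)\le\ln L+O(1)$. Suppose that every point of a
dense subset of $\mathcal C$ is a limit of measures
$P^{(L)}\in\mathcal C$ with $P^{(L)}(\Run(L,N_L))\to1$. Then for a
comeager set of $P\in\mathcal C$, almost surely $\Run(L,N_L)$ occurs
for infinitely many $L$, and $\limsup_n\ell_n/h(n)\ge c(1)$.
\end{lemma}
\begin{proof}
Each event $\Run(L,N_L)$ depends on finitely many bits. So for every
$m$ the set
$$\{P\in\mathcal C:\ P(\Run(L,N_L))>1-1/m\text{ for some }L\ge m\}$$
is open, and by hypothesis it is dense. If $P$ lies in all these sets,
then almost surely infinitely many of the events occur.

Assume that $c(1)>0$, since otherwise we are done. When $\Run(L,N_L)$
occurs, some step $n$ in the second half of the run has
$\lambda(1,\wp(\omega^n))=O(\ln L/L)$. Since $c(1)>0$, this forces
$1-\wp(\omega^n)=O(\ln L/L)$. By (\ref{eq:ends}),
$$\lambda(0,\wp(\omega^n))\ge c(1)\ln L-O(\ln\ln L).$$
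Also $h(n)\le\ln L+O(1)$. So for each $\varepsilon>0$, almost surely
there are infinitely many $n$ with
$\lambda(0,\wp(\omega^n))\ge(c(1)-\varepsilon)h(n)$. This condition
depends only on $\omega^n$, and $P(0\mid\omega^n)$ is bounded below. By
L\'evy's conditional Borel--Cantelli lemma, $\omega_n=0$ for infinitely
many of these $n$. \qed
\end{proof}

\begin{theorem}\label{thm:coin}
In a smooth game, for every $\theta\in(0,1)$,
$$\limsup_{n\to\infty}\frac{\eta_n}{\ln\ln\ln n}\le c_*
\qquad\B_\theta\text{-almost surely.}$$
For a comeager set of $\theta$, equality holds $\B_\theta$-almost
surely, both for $\eta_n$ and for $\ell_n$.
\end{theorem}
\begin{proof}
The upper bound is part 3 of Theorem \ref{thm:upper}. For the lower
bound, assume by symmetry that $c_*=c(1)$. Fix a rational $\alpha$, and
let $\mathcal C=\{\B_\theta:\alpha<\theta<1-\alpha\}$. Use rule (I).
The length $N_L=N$ does not depend on $\theta_0$, and by (\ref{eq:N}),
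$\ln\ln\ln N_L\le\ln L+O(1)$.

Given a rational $\theta_0$, let $v$ be the leaf from Lemma
\ref{lem:runs}, and let $P^{(L)}=\B_{\theta_v}$. These coins tend to
$\B_{\theta_0}$. In block $j$, the biases of $P_v$ and $P^{(L)}$ differ
by at most $2D^{-3j-2}$. So their divergence on the first $N$ bits is
at most
$$\sum_{j=1}^D(D^{6j+1}+L)\,\frac{4D^{-6j-4}}{\alpha^2}=O(D^{-2}).$$
By Pinsker's inequality, $P^{(L)}(\Run(L,N_L))\to1$. Apply Lemma
\ref{lem:baire} with $h(n)=\ln\ln\ln n$, and let $\alpha$ tend to $0$.
\qed
\end{proof}

\begin{example}
Log-loss game. Here $c_*=1$. On a generic coin, Solomonoff's predictor
infinitely often gives probability $(\ln\ln n)^{-1+o(1)}$ to the bit
that then occurs. On no coin with bias in $(0,1)$ can the exponent be
lower than $-1$. This holds with or without normalization.
\end{example}

\begin{example}
Square-loss game. Here $c_*=0$. In fact $\eta_n=O(1)$, by Lemma
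\ref{lem:env} applied to $F(xb)=\K(x)+1$. The runs are still present.
On a generic coin there are infinitely many runs of ones, ending at
times $n$ and of length $L=\Omega(\ln\ln n)$, on which $\wp$ loses only
$O(\ln L)$. The predictor who knows $\theta$ loses $(1-\theta)^2L$ on
them.
\end{example}

\begin{example}
The average of these two games has $c(t)=\frac12+t(1-t)$. The constant
in Theorem \ref{thm:coin} is $1/2$ for every generic bias. It is
smaller than $\max c=3/4$, the constant that governs aggregation.
\end{example}

\section{One-Step Loss on Stationary Ergodic Processes}

It remains to show that the first two bounds of Theorem \ref{thm:upper}
are attained by stationary ergodic sources. Such a source can imitate
rule (II), and so offer the same number of bets exponentially sooner
than a coin can.

For rational $\alpha\in(0,1/2)$, let $\mathcal N_\alpha$ be the set of
stationary $\alpha$-non-null measures. It is weakly compact. Markov
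chains with rational transition probabilities in $(\alpha,1-\alpha)$
are dense in it, by Markov approximation. The ergodic measures
therefore form a dense $G_\delta$ in $\mathcal N_\alpha$.

\begin{theorem}\label{thm:nonnull}
In the log-loss game, a comeager set of $P\in\mathcal N_\alpha$
consists of ergodic measures for which, almost surely,
$$\limsup_{n\to\infty}\frac{\eta_n}{\ln\ln n}
=\limsup_{n\to\infty}\frac{\ell_n}{\ln\ln n}=1 .$$
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, we only need to check the hypothesis of
Lemma \ref{lem:baire} for $h(n)=\ln\ln n$. Fix a stationary chain $P$
of order $d$ with rational transition probabilities in
$(\alpha,1-\alpha)$. Use rule (II) with $\theta_0=1/2$, and let $v$ be
the leaf from Lemma \ref{lem:runs}.

Let $m$ be the least integer with $(1-\alpha)^{-m}\ge LN$. By
(\ref{eq:N}), $m=O(L)$. Let $W$ be the prefix-free set of strings that
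end with their first occurrence of $0^m$. Let $\bar\tau$ be the mean
length of the prefix in $W$ of a $P$-random sequence. This length is at
most $t$ with probability at most $t(1-\alpha)^m$, so
$LN/4\le\bar\tau<\infty$.

(A) We construct $P^{(L)}$. A \emph{cycle} is a string $yz$, where
$y\in W$ has law $P$, and $z\in\Sigma^N$ is independent with law $P_v$.
Let $P^{(L)}$ be the stationary version of a concatenation of
independent cycles. In this version, time $0$ falls at any given place
of a cycle equal to $yz$ with probability $P(y)P_v(z)/(\bar\tau+N)$.

Given the past bits and the past cycle boundaries, the next bit is $1$
with probability in $[\alpha,1-\alpha]$. Hence
$P^{(L)}\in\mathcal N_\alpha$. The next bit follows the transition rule
of $P$, unless it lies in a part $z$ or among the first $d$ places of a
cycle. This exception has probability at most $(N+d)/\bar\tau\to0$. So
every weak limit of the $P^{(L)}$ is stationary with the transition
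rule of $P$, and thus $P^{(L)}\to P$.

For $w\in W$ and $z\in\Sigma^N$, we have
\begin{equation}\label{eq:pi}
P^{(L)}(wz)\ge\pi(w)P_v(z),\qquad
\pi(w)=\frac1{\bar\tau+N}\sum_{u:\,uw\in W}P(uw).
\end{equation}
A suffix of a string in $W$ belongs to $W$ exactly when its length is
at least $m$. Hence $\pi(W)=(\bar\tau-m+1)/(\bar\tau+N)\to1$. Moreover
$P(uw)\le\alpha^{-d}P(u)P(w)$, and the sum of $P(u)$ over the strings
$u$ that avoid $0^m$ is $\bar\tau$. Hence $\pi(w)\le\alpha^{-d}P(w)$.

(B) We show that the runs survive the prefix $w$. The function
$x\mapsto\sum_{w\in W}M(wx)$ is a semimeasure. So is the function that
equals $P(w)M(x)$ at $wx$ for $w\in W$, and equals $P$ on strings with
no prefix in $W$. Both are lower semicomputable uniformly in $L$. By
Lemma \ref{lem:env}, there is a constant $C$ with
$$\sum_{w\in W}M(wx)\le CL^2M(x),\qquad
M(wx)\ge\frac{P(w)M(x)}{CL^2}\quad(w\in W).$$
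Suppose that $z$ has a prefix $x1^L$ with $M(x1^L)\ge L^{-6}M(x)$. By
the first inequality, $M(wx)\le CL^3P(w)M(x)$ outside a set of $w$ of
$P$-measure at most $1/L$, and so of $\pi$-measure at most
$\alpha^{-d}/L$. For all other $w$ and large $L$, the second inequality
gives
$$M(wx1^L)\ge\frac{P(w)M(x)}{CL^8}\ge\frac{M(wx)}{C^2L^{11}}
\ge\frac{M(wx)}{L^{12}} .$$
By Lemma \ref{lem:runs} and (\ref{eq:pi}), such a pair $(w,z)$ begins
$\omega$ with $P^{(L)}$-probability tending to $1$.

Finally, $P^{(L)}$ is $\alpha$-non-null, so $|w|\le
m\lceil L\alpha^{-m}\rceil$ with probability at least $1-e^{-L}$. Put
$N_L=m\lceil L\alpha^{-m}\rceil+N$. This number does not depend on $P$,
and $\ln\ln N_L\le\ln L+O(1)$. We have shown that
$P^{(L)}(\Run(L,N_L))\to1$. \qed
\end{proof}

The last bound is easier to attain, because the source itself can
produce surprising outcomes. We use the following known convergence
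argument, which for the log-loss game goes back to Solomonoff
\cite{Sol78}.

\begin{lemma}\label{lem:comp}
Let $P$ be a computable measure with conditional probabilities in
$(0,1)$. Then almost surely $\eta_n-\lambda(\omega_n,P(1\mid\omega^n))$
and $\ell_n-\lambda(\omega_n,P(1\mid\omega^n))$ tend to $0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exp}, $e^{\Loss(x,P)-\Loss(x,\wp)}$ and
$e^{\Loss(x,P)-\K(x)}$ are $P$-supermartingales. They are bounded
away from $0$, since $\Loss(x,\wp)\le\K(x)\le\Loss(x,P)+O(1)$. So they
converge to finite positive limits, and their successive ratios tend to
$1$. \qed
\end{proof}

Applied to the measure $\int_0^1\B_\theta\,d\theta$, the lemma shows
that $\eta_n$ is almost surely bounded for Lebesgue-almost every bias.
The same holds for every computable bias in $(0,1)$. When $c_*>0$, the
comeager set in Theorem \ref{thm:coin} is therefore Lebesgue-null.

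\begin{theorem}\label{thm:general}
For every smooth game there is a computable stationary ergodic measure
under which, almost surely,
$$\limsup_{n\to\infty}\frac{\eta_n}{\ln n}
=\limsup_{n\to\infty}\frac{\ell_n}{\ln n}=c_*.$$
\end{theorem}
\begin{proof}
Assume by symmetry that $c_*=c(0)$. Take the stationary renewal process
in which a gap between successive ones is at least $j$ with probability
$1/(j\log_2^2(j+1))$. The mean gap is finite and computable, so the
process is computable and ergodic.

Let $0<\varepsilon<1$. By the second Borel--Cantelli lemma, the $i$th
gap exceeds $i^{1-\varepsilon}$ for infinitely many $i$. By the strong
law, that gap ends at a time $n=O(i)$. The conditional probability of
the $1$ that ends a gap of length $j$ is $(1+o(1))/j$. By
(\ref{eq:ends}) and Lemma \ref{lem:comp},
$\ell_n\ge c_*(1-\varepsilon)\ln n-O(1)$ at these times. Part 1 of
Theorem \ref{thm:upper} completes the proof. \qed
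\end{proof}

For the log-loss game, Theorems \ref{thm:upper}--\ref{thm:general} give
the three exact laws stated in the abstract. For other smooth games we
have determined the laws for coins and for general stationary ergodic
sources. We have not proved the corresponding upper bounds for non-null
sources, or for Markov chains of positive order.

\end{document}
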